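# Physics-informed operator learning without the curse of dimensionality, training included

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that physics-informed operator learning solves nonlinear parabolic PDEs at a cost polynomial in the spatial dimension and the inverse accuracy, with the approximation, generalization and optimization errors all accounted for. The model is a tanh network with one hidden layer, in which each neuron reads the input function on a small random stencil around the evaluation point. All weights are trained from a random initialization by stochastic gradient descent on a time-weighted residual loss, without solution data. The result covers real-analytic reaction terms, such as that of the Allen-Cahn equation, on any time interval on which the solutions stay bounded. It holds for every distribution of bounded inputs with polynomially bounded gradient and Laplacian. In contrast, DeepONets and finite-precision Fourier neural operators need size exponential in the dimension on the same class of problems, however they are trained.

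## 1 Introduction

Nonlinear parabolic partial differential equations (PDEs) in many variables arise in physics, population dynamics and finance. The cost of mesh-based methods for them grows exponentially with the spatial dimension $d$. This *curse of dimensionality* (CoD) is a principal motivation for neural solvers such as physics-informed neural networks (PINNs) [2], which are trained on the residual of the equation.

In many applications the object of interest is the map from initial conditions and coefficients to solutions. *Operator learning* approximates this map with architectures such as DeepONets [3] and Fourier neural operators (FNOs) [4]. Its physics-informed version [5, 6] needs no precomputed solutions, which is especially attractive when $d$ is large.

De Ryck and Mishra [1] gave the first approximation bounds for physics-informed operator learning, with nonlinear parabolic PDEs as a main application. Their work leaves two questions open. First, their physics-informed DeepONets use roughly $\varepsilon^{-3d/(r-2)}$ sensors for $C^r$ data. The rate is thus independent of $d$ only if the smoothness grows with $d$, and the constants may still depend on $d$. Can the solution operator be approximated at polynomial size at all? Second, their approximation theorems, like those of [7, 8], assert that a good network exists, and they leave the optimization error for future work. Can training find such a network in polynomial time?

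We answer both questions. For DeepONets and FNOs the answer to the first is negative: for the Allen-Cahn equation, accuracy of order $d^{-3}$ uniformly in time requires size exponential in $d$ (Theorem 4.4). Both answers become positive once the sensors move with the evaluation point. Our main result, Theorem 4.1, shows that stochastic gradient descent (SGD) trains a shallow network of this kind to accuracy $\varepsilon$ at cost $d\cdot\mathrm{poly}(B,1/\varepsilon)$, where $B$ bounds the gradients and Laplacians of the inputs. The width and the number of steps depend on $d$ only through $B$. The inputs need not be sparse, lie in a Barron space, or be representable by small networks. To our knowledge, this is the first polynomial bound that includes training for learning the solution operator of a nonlinear PDE in high dimension.

Section 2 describes the model, Section 3 contains three general estimates, and Section 4 derives the main results. The longer proofs are in the appendices.

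## 2 Preliminaries

### 2.1 Setting

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure, and $|\cdot|$ is the Euclidean norm.

**Setting 2.1.** Fix $T>0$, $\nu\in(0,1]$, $m\in\mathbb N_0$ and functions $F_0,\dots,F_m$ that are real-analytic near $[-1,1]$. Let $d\in\mathbb N$, $B\ge1$ and $\mathbf c\in\mathbb R^d$ with $|\mathbf c|\le1$. For an input $v=(v_0,\dots,v_m)$ consider, on $[0,T]\times\mathbb T^d$,
$$\mathcal L_v(u):=\mathcal Du-F(v(x),u)=0,\qquad u(0,\cdot)=v_0,\tag{2.1}$$
where
$$\mathcal D=\partial_t+\mathbf c\cdot\nabla-\nu\Delta,\qquad F(y,u)=F_0(u)+\sum_{l=1}^m y_lF_l(u).$$
Let $\mathcal X_B$ be the set of $v\in C^2(\mathbb T^d;[-1,1]^{m+1})$ such that $|\nabla v_l|^2\le B$ and $|\Delta v_l|\le B$ for all $l$, and such that the solution exists on $[0,T]$ with $|u|\le1$. Write $\mathcal G(v)=u$, and let $\mu$ be any Borel probability measure on $\mathcal X_B$.

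The bounds by one are normalizations, obtained by rescaling $u$, $v$ and time. Examples include the Allen-Cahn and Fisher-KPP equations, and reaction-diffusion equations with a source or a potential as input.

A network may take values outside $[-1,1]$. In the residual we therefore continue each $F_l$ affinely outside $[-1,1]$, as a $C^1$ function. Then $|\partial_uF|\le L:=\sum_l\max_{[-1,1]}|F_l'|$, and we set $\lambda=1+8L$.

Throughout, constants $C,c>0$ may change from line to line. They depend only on $T,\nu,m$ and $F$, and **never on $d$, $B$, $\mathbf c$ or $\mu$**.

### 2.2 Stencil networks and their training

**Random stencils.** A stencil $S$ is a finite rooted ordered tree whose vertices $i$ carry heights $h_i\ge0$ and positions $\xi_i\in\mathbb R^d$. It is sampled as follows.

1. Draw $s$ uniformly from $[0,T+1]$. The root has a fictitious parent of height $s$ and position $0$. We denote the parent of $i$ by $i^-$.
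2. Independently, each vertex is *terminal* with probability $1/2$, and *internal with $k$ children* with probability $2^{-k-2}$, for $k\ge0$.
3. A terminal vertex has no children and height $0$. An internal vertex has a height uniform in $[0,h_{i^-}]$.
4. Set $\xi_i=\xi_{i^-}+\sqrt{2(h_{i^-}-h_i)}\,Z_i$, with independent standard Gaussian vectors $Z_i$.

The number $|S|$ of vertices has mean $2$. The readings of $v$ on the stencil placed at $x$ are
$$y_S(x)=\big(v_l(x+\xi_i)\big)_{i\in S,\;0\le l\le m}\in[-1,1]^{(m+1)|S|}.$$

**Architecture.** Given independent stencils $S_1,\dots,S_N$, drawn once and then fixed, define
$$\mathcal G_\theta(v)(t,x)=\frac1{\sqrt N}\sum_{j=1}^Na_j\tanh\big(b_j+\omega_jt+w_j\cdot y_{S_j}(x)\big).\tag{2.2}$$
All of $\theta=(a_j,b_j,\omega_j,w_j)_{j\le N}$ is trainable. At the initialization $\theta_0$, we set $a_j=0$, draw $b_j$ and $\omega_j$ uniformly from $[-W,W]$, and draw the entries of $w_j$ uniformly from $[-1,1]$, all independently. Apart from the choice of the scale $W$, the architecture and initialization use no knowledge of $F$, $\nu$, $\mathbf c$ or $\mu$.

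**Training.** A sample $z=(v,t,x)$ consists of independent $v\sim\mu$, $t$ uniform in $[0,T]$ and $x$ uniform in $\mathbb T^d$. The physics-informed loss is $\mathcal J(\theta)=\mathbb E_z\,\ell(\theta;z)$, where
$$\ell(\theta;z)=Te^{-2\lambda t}\,|\mathcal L_v(\mathcal G_\theta(v))(t,x)|^2+\lambda\,|\mathcal G_\theta(v)(0,x)-v_0(x)|^2.$$
With independent samples $z_k$ we run
$$\theta_{k+1}=\theta_k-\eta\nabla_\theta\ell(\theta_k;z_k).\tag{2.3}$$
The output is $\hat\theta=\theta_{k^*}$, where $k^*$ is an independent uniform index in $\{0,\dots,K-1\}$.

**The energy norm.** Let $\mathcal H_T=H^1(0,T;L^2(\mathbb T^d))\cap L^2(0,T;H^2(\mathbb T^d))$. For an operator $\Phi:\mathcal X_B\to\mathcal H_T$ define three functions of $z$ with values in $\mathbb R^2$:
$$\begin{aligned}
\mathsf A\Phi&=\big(\sqrt Te^{-\lambda t}\,\mathcal D\Phi(v)(t,x),\ \sqrt\lambda\,\Phi(v)(0,x)\big),\\
\mathsf I\Phi&=\big(\sqrt Te^{-\lambda t}\,\Phi(v)(t,x),\ 0\big),\\
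\mathsf R\Phi&=\big(\sqrt Te^{-\lambda t}\,\mathcal L_v(\Phi(v))(t,x),\ \sqrt\lambda\,(\Phi(v)(0,x)-v_0(x))\big).
\end{aligned}$$
Their norms and inner products are taken in $L^2$ of the law of $z$. We set $\|\Phi\|_*=\|\mathsf A\Phi\|$ and note that $\mathcal J(\theta)=\|\mathsf R\mathcal G_\theta\|^2$.

## 3 General results

The argument has three steps. We first express the solution operator as an average of polynomials over stencils of logarithmic size. We then convert this average into an average of randomly initialized neurons. Finally, we show that SGD competes with any good network near the initialization, although the loss is not convex. Setting 2.1 is assumed throughout.

### 3.1 Expansion of the solution operator

A polynomial is *multi-affine* if it has degree at most one in each variable. We write $\|p\|_1$ for the sum of the absolute values of its coefficients.

**Theorem 3.1.** There are $C\ge1$ and $r\in(0,1)$, depending only on $T,\nu,m,F$, such that for every $n\in\mathbb N$ there are real multi-affine polynomials $p_S$ with the following properties. They depend measurably on $S$ and do not depend on $v$.

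1. $p_S=0$ if $|S|>n$ or $s>\nu(T+1)$, and $\mathbb E[\|p_S\|_1^2\mid s]\le C^n$.
2. For every $v\in\mathcal X_B$, with $u=\mathcal G(v)$, the function $U(t,x)=\mathbb E[p_S(y_S(x))\mid s=\nu t]$ belongs to $\mathcal H_{T+1}$. On $[0,T+1]\times\mathbb T^d$ it satisfies
$$|U|\le C,\qquad|U(0,\cdot)-v_0|\le Cr^n,\qquad|\mathcal DU-\mathbf 1_{t\le T}F(v,u)|\le Cr^n.\tag{3.1}$$

The proof is in Appendix B.2. The classical tree expansion of (2.1) converges in general only for short times or small data. We connect (2.1) to the zero problem by a holomorphic family of problems with bounded solutions, and sum the expansion along this family by a conformal map. All estimates are in the supremum norm, which is why $d$ does not appear.

### 3.2 Estimates for randomly initialized networks

Let $\phi(v)(t,x)=\tanh(b+\omega t+w\cdot y_S(x))$ be one neuron drawn from the initial distribution.

**Theorem 3.2.** There are $C\ge1$ and $\alpha\in(0,1/4]$, depending only on $T,\nu,m,F$, such that the following holds for $W\ge\max\{B^4,C\}$. There is a real function $a^*$ of $(S,b,\omega,w)$, vanishing for $|S|>\ln W$, with
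$$\mathbb E|a^*|^2\le W^7,\qquad\big\|\mathbb E[a^*\phi]-\mathcal G\big\|_*\le CW^{-\alpha}.$$

The proof is in Appendix B.3. The main point is that a multi-affine polynomial in $q$ variables can be built from random neurons at a price of $C^q$. By Theorem 3.1, only $q=O(\ln W)$ is needed.

### 3.3 Bound on the optimization and generalization error

The time weight makes the nonlinearity a small perturbation in the energy norm, for every $T$.

**Lemma 3.3.** Let $\Phi,\Psi$ be operators of finite energy norm, and let $E=\Phi-\mathcal G$. Then
$$\int\sup_{t\le T}\|E(v)(t)\|_{L^2}^2\,d\mu(v)\le2e^{2\lambda T}\|\mathsf R\Phi\|^2,\tag{3.2}$$
$$\big\langle\mathsf R\Phi,\ \mathsf A\Psi-\partial_uF(v,\Phi)\,\mathsf I\Psi\big\rangle\ge\tfrac12\|\mathsf R\Phi\|^2-2\|\Psi-E\|_*^2.\tag{3.3}$$

*Proof.* For $f\in\mathcal H_T$, integration by parts gives
$$\tfrac d{dt}\|f\|_{L^2}^2\le2\langle\mathcal Df,f\rangle_{L^2}\le\lambda\|f\|_{L^2}^2+\lambda^{-1}\|\mathcal Df\|_{L^2}^2.$$
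Multiplying by $\lambda e^{-2\lambda t}$ and integrating yields
$$\lambda e^{-2\lambda t}\|f(t)\|_{L^2}^2+\lambda^2\!\int_0^te^{-2\lambda t'}\|f\|_{L^2}^2dt'\le\lambda\|f(0)\|_{L^2}^2+\int_0^te^{-2\lambda t'}\|\mathcal Df\|_{L^2}^2dt'.\tag{3.4}$$
In particular, $L\|\mathsf I\Psi\|\le\frac18\|\Psi\|_*$ for every $\Psi$.

We have $\mathsf R\Phi=\mathsf AE-g_1\mathsf IE$, where $g_1$ is a difference quotient of $F$, so $|g_1|\le L$. Hence $\|E\|_*\le\frac87\|\mathsf R\Phi\|$, and (3.2) follows from (3.4).

With $g_2=\partial_uF(v,\Phi)$ we can write
$$\mathsf A\Psi-g_2\mathsf I\Psi=\mathsf R\Phi+(g_1-g_2)\mathsf IE+(\mathsf A-g_2\mathsf I)(\Psi-E).$$
The last two terms have norms at most $\frac27\|\mathsf R\Phi\|$ and $\frac98\|\Psi-E\|_*$. Now (3.3) follows from $\frac98ab\le\frac3{14}a^2+2b^2$. ∎

The next result applies to any architecture that is smooth in its parameters.

**Theorem 3.4.** Fix $\theta_0$, $\bar\theta$ and $R,\Gamma,\beta>0$. Suppose that for all $z$ and all $|\theta-\bar\theta|\le R$, in operator norm,
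$$|\nabla_\theta\mathsf A\mathcal G_\theta(z)|+L|\nabla_\theta\mathsf I\mathcal G_\theta(z)|\le\Gamma,\qquad|\nabla^2_\theta\mathsf A\mathcal G_\theta(z)|\le\beta.$$
Let $\delta=\|\mathcal G_{\bar\theta}-\mathcal G\|_*+\beta R^2/2$. If $\eta\le1/(4\Gamma^2)$ and $\eta K=R^2$, then for all $\varepsilon\in(0,1]$,
$$\mathbb P\big(\mathcal J(\hat\theta)>\varepsilon^2\big)\le\varepsilon^{-2}\big(R^{-2}|\theta_0-\bar\theta|^2+8\delta^2\big).$$

*Proof.* Let $|\theta-\bar\theta|\le R$ and $\Psi=\nabla_\theta\mathcal G_\theta\cdot(\theta-\bar\theta)$. Taylor's formula gives $\|\Psi-(\mathcal G_\theta-\mathcal G)\|_*\le\delta$. By (3.3) and the chain rule,
$$\mathbb E_z[\nabla_\theta\ell\cdot(\theta-\bar\theta)]\ge\mathcal J(\theta)-4\delta^2,\qquad\mathbb E_z|\nabla_\theta\ell|^2\le4\Gamma^2\mathcal J(\theta).$$
Let $\tau$ be the first $k$ with $|\theta_k-\bar\theta|>R$. On the event $\{k<\tau\}$,
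$$\mathbb E\big[|\theta_{k+1}-\bar\theta|^2\,\big|\,z_0,\dots,z_{k-1}\big]\le|\theta_k-\bar\theta|^2-\eta\mathcal J(\theta_k)+8\eta\delta^2.$$
Sum over $k<\min\{K,\tau\}$, take expectations and divide by $R^2=\eta K$. This gives
$$\mathbb P(\tau\le K)+\mathbb E\big[\mathcal J(\hat\theta)\mathbf 1_{k^*<\tau}\big]\le R^{-2}|\theta_0-\bar\theta|^2+8\delta^2.$$
Markov's inequality finishes the proof. ∎

The bound concerns the population loss after $K$ samples, so it includes the generalization error.

## 4 Applications

### 4.1 Overcoming the curse of dimensionality

Combining Theorems 3.2 and 3.4 gives our main result. An *operation* is an arithmetic operation, a scalar random draw, or an evaluation of an elementary function or of some $F_l$ or $F_l'$.

**Theorem 4.1.** Assume Setting 2.1. There are $C,\gamma>0$, depending only on $T,\nu,m,F$, such that the following holds. Let $\varepsilon\in(0,1)$, let $W\ge\max\{B^4,C\varepsilon^{-\gamma}\}$ be an integer, and train the network (2.2) by (2.3) with
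$$N=W^{44},\qquad K=W^{14},\qquad\eta=W^{-6}.$$
Then, with probability at least $1-\varepsilon$ over the initialization and the training,
$$\mathcal J(\hat\theta)+\int\sup_{t\le T}\big\|\mathcal G_{\hat\theta}(v)(t)-\mathcal G(v)(t)\big\|_{L^2(\mathbb T^d)}^2\,d\mu(v)\le\varepsilon^2.\tag{4.1}$$
In expectation, training uses at most $CW^{58}$ point evaluations of $(v,\nabla v,\Delta v)$ and $CdW^{58}$ operations.

The proof is in Appendix C.1. Sampling the representation of Theorem 3.2 gives a good network $\bar\theta$ at a distance from $\theta_0$ that does not grow with $N$. The curvature $\beta$ decays like $N^{-1/2}$, so Theorem 3.4 applies.

For the Allen-Cahn equation, the maximum principle gives $|u|\le1$ whenever $|v_0|\le1$. Taking $B=d^{2k+1}$ yields the following.

**Corollary 4.2.** Fix $T>0$ and $k\ge0$, and consider
$$\partial_tu=\Delta u+u-u^3\quad\text{on }[0,T]\times\mathbb T^d.\tag{4.2}$$
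Let $\mu$ be any distribution of $C^2$ initial conditions with $|v_0|\le1$ whose first and second partial derivatives are bounded by $d^k$. Then SGD achieves (4.1) with probability at least $1-\varepsilon$, at an expected cost bounded by a polynomial in $d$ and $1/\varepsilon$ that does not depend on $\mu$.

For $\mu=\delta_v$, the method is a PINN whose hidden layer acts on shifted copies of the data. Theorem 4.1 therefore also gives a polynomial training guarantee for a physics-informed solver of a single equation.

### 4.2 Lower bounds for DeepONets and FNOs

Standard architectures pass all nonlocal information through one vector that is shared by all evaluation points. The following definition captures this.

**Definition 4.3.** An operator $\Phi:\mathcal X_B\to L^2(\mathbb T^d)$ has a *bottleneck of size $p$* if one of the following holds.

1. Its range lies in a linear space of dimension $p$.
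2. $\Phi(v)(x)$ is a function of $x$, of the germ of $v$ at $x$, and of a code that depends only on $v$ and takes at most $2^p$ values.

At a fixed time, a DeepONet with $p$ trunk functions, including the bias, is of the first type, whatever its sensors and branch net. The output of an FNO at $x$ is determined by $x$, $v(x)$ and the retained Fourier coefficients of all hidden channels. If these coefficients are stored in $p$ bits in total, the FNO is of the second type. This holds for any choice of modes, including sparse ones.

**Theorem 4.4.** Let $\mathcal G$ be the solution operator of (4.2). There are $c,C>0$, depending only on $T$, such that the following holds for all integers $1\le j<d$ and all $t\in(0,T]$. Set $\varepsilon=c\,t^3e^{-3jt/2}$ and $B=Cj\sqrt d$. There is a probability measure $\mu$ on $\mathcal X_B$ such that, for every $\Phi$ with a bottleneck of size $p$,
$$\int\|\Phi(v)-\mathcal G(v)(t)\|_{L^2}^2\,d\mu(v)\le\varepsilon^2\quad\Longrightarrow\quad p\ge\varepsilon^2\binom{d-1}j.$$

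The proof is in Appendix C.2. Two choices of the parameters are of interest.

- For $t=1/d\le T$ and $j=\lfloor d/2\rfloor$, accuracy $cd^{-3}$ in the error norm of (4.1) requires $p\ge c\,2^dd^{-7}$. On the same distribution, Theorem 4.1 reaches this accuracy in polynomial time.
- For $t=T$ and any fixed $j$, an accuracy independent of $d$ requires $p\ge c_jd^j$. Hence no polynomial bound holds even for the final-time operator.

## 5 Related work and discussion

Networks of polynomial size for single solutions of semilinear heat equations were constructed in [7, 8], and for the PINN loss in [1]. These constructions emulate the multilevel Picard method [9] and do not address training. Gonon [10] obtained a complete learning analysis without the CoD for random feature networks and linear equations of Black-Scholes type. For nonlinear equations, Sirignano, Spiliopoulos and Cohen [11] prove global convergence of residual training for a semilinear elliptic class as width and training time tend to infinity. Mehmood and Gonon [12] prove random feature approximation rates under a Sobolev regularity that grows with $d$. In operator learning, the parameter bounds of [1] and the recent ones of Schaeffer [13] have exponents that grow linearly in $d$ at fixed smoothness.

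Lower bounds for linear decoders go back to Lanthaler, Mishra and Karniadakis [14], and the first case of Theorem 4.4 uses the same mechanism. Lanthaler and Stuart [15] prove lower bounds for worst-case operators in smoothness classes. Theorem 4.4 instead concerns one standard equation and the spatial dimension. It is consistent with the rates in [1], whose constants may depend on $d$.

Several ingredients of our proof are known. The tree formula (B.4) is a branching representation in the tradition of McKean [16] and Henry-Labordère et al. [17]. Such series were summed numerically by Padé approximation in [18]. Summation by a conformal map is classical, and truncation at logarithmic order is the principle of Barvinok's interpolation method [19]. Convexification by exponential weights is due to Klibanov and coauthors [20], and related time weights are used in causal training of PINNs [21]. Theorem 3.4 combines the analysis of SGD under weak quasi-convexity [22] with lazy training [23], and the comparison network is sampled as in [24]. Randomly sampled sensors appear in graph neural operators [25], and heat-kernel random features in [26]. The new step is to show that, for every horizon on which solutions stay bounded, the nonlinear solution operator lies within polynomial distance of a random shallow network in the norm that controls training.

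Theorem 4.1 is a statement about complexity, and it has clear limitations. Its exponents are very large, and $\gamma$ depends on $T$, $\nu$ and $F$. The bound is far above the cost of multilevel Picard methods for a single point value. Training is analysed in the lazy regime, with a time-weighted loss and a globally Lipschitz continuation of $F$. The error is averaged over $\mu$. We do not know whether $\gamma$ can be made independent of $T$ for this architecture, or whether the result extends to non-analytic or gradient-dependent nonlinearities.

## References

[1] T. De Ryck, S. Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. NeurIPS, 2022.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. J. Comput. Phys. 378, 2019.

[3] L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. Nat. Mach. Intell. 3, 2021.

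[4] Z. Li et al. Fourier neural operator for parametric partial differential equations. ICLR, 2021.

[5] S. Wang, H. Wang, P. Perdikaris. Learning the solution operator of parametric partial differential equations with physics-informed DeepONets. Sci. Adv. 7, 2021.

[6] Z. Li et al. Physics-informed neural operator for learning partial differential equations. arXiv:2111.03794.

[7] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. SN Partial Differ. Equ. Appl. 1, 2020.

[8] J. Ackermann, A. Jentzen, B. Kuckuck, J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876.

[9] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. arXiv:1807.01212.

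[10] L. Gonon. Random feature neural networks learn Black-Scholes type PDEs without curse of dimensionality. J. Mach. Learn. Res. 24, 2023.

[11] J. Sirignano, K. Spiliopoulos, S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.

[12] M. A. Mehmood, L. Gonon. Random neural network expressivity for non-linear partial differential equations. arXiv:2605.25057.

[13] H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.

[14] S. Lanthaler, S. Mishra, G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. arXiv:2102.09618.

[15] S. Lanthaler, A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.

[16] H. P. McKean. Application of Brownian motion to the equation of Kolmogorov-Petrovskii-Piskunov. Comm. Pure Appl. Math. 28, 1975.

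[17] P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. arXiv:1603.01727.

[18] J. A. Acebrón, Á. Rodríguez-Rozas. A new parallel solver suited for arbitrary semilinear parabolic partial differential equations based on generalized random trees. J. Comput. Phys. 230, 2011.

[19] A. Barvinok. Combinatorics and Complexity of Partition Functions. Springer, 2016.

[20] M. V. Klibanov, J. Li. Inverse Problems and Carleman Estimates. De Gruyter, 2021.

[21] S. Wang, S. Sankaran, P. Perdikaris. Respecting causality for training physics-informed neural networks. Comput. Methods Appl. Mech. Engrg. 421, 2024.

[22] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. J. Mach. Learn. Res. 19, 2018.

[23] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

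[24] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NeurIPS, 2008.

[25] Z. Li et al. Neural operator: graph kernel network for partial differential equations. arXiv:2003.03485.

[26] K. Georgiou, G. Fabiani, C. Siettos, A. N. Yannacopoulos. HEATNETs: explainable random feature neural networks for high-dimensional parabolic PDEs. arXiv:2511.00886.

## A Notation and preliminaries

Put $T'=T+1$. The semigroup of the linear part is $P_tf(x)=\mathbb Ef(x-t\mathbf c+\sqrt{2\nu t}\,Z)$, with $Z$ standard Gaussian. It is a contraction on every $L^p(\mathbb T^d)$. Solutions are understood through Duhamel's formula. By $L^2$ maximal regularity, a solution with $C^2$ initial value and bounded right-hand side belongs to $\mathcal H_T$.

Shifting the Gaussian gives, with $\xi=\sqrt{2\nu t}\,Z$,
$$P_tf(x)=\mathbb E\Big[f(x+\xi)\exp\Big(-\frac{\mathbf c\cdot\xi}{2\nu}-\frac{t|\mathbf c|^2}{4\nu}\Big)\Big].\tag{A.1}$$
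The exponential has mean $1$ and second moment $e^{t|\mathbf c|^2/(2\nu)}$.

For $v\in\mathcal X_B$ we have $|\nu\Delta v_l-\mathbf c\cdot\nabla v_l|\le2B$. This gives the first bound in
$$|P_tv_0-v_0|\le2Bt,\qquad|u(t,x)-u(t',x)|\le CB|t-t'|.\tag{A.2}$$
The second follows for $t'=0$ from Duhamel's formula. It follows in general from Gronwall's inequality, since (2.1) is autonomous.

The number $k$ of children of a stencil vertex satisfies $\mathbb Ek=1/2$ and $\mathbb E(5/4)^k=7/6$. If $|S|>n$, the first $n$ vertices in breadth-first order have at least $n$ children in total. Markov's inequality therefore gives the tail bound in
$$\mathbb E|S|=2,\qquad\mathbb P(|S|>n)\le(14/15)^n.\tag{A.3}$$

## B Additional material for Section 3

### B.1 Auxiliary results

The constants in the next two lemmas are absolute.

**Lemma B.1.** Let $W\ge2$, let $p$ be multi-affine on $\mathbb R^q$, and let $w$ be uniform in $[-1,1]^q$. There is a complex function $\psi$, linear in $p$, with $|\psi|\le C^qW\|p\|_1$ and the following property. If $\tilde p(y)=\mathbb E[\psi(w)e^{\mathrm iw\cdot y}]$, then $\tilde p-p$ and its partial derivatives of order at most two are bounded by $C^qW^{-4}\|p\|_1$ on $[-1,1]^q$.

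*Proof.* By linearity, we may take $p(y)=\prod_{i\in I}y_i$. For $\rho\in[1/2,1]$ set
$$\psi_\rho(w)=\rho^{-q}\,\mathbf 1_{[-\rho,\rho]^q}(w)\prod_{i\in I}\frac{3w_i}{\mathrm i\rho^2},$$
so that $|\psi_\rho|\le12^q$. With $\operatorname{sinc}\tau=\sin\tau/\tau$,
$$Q(\rho,y):=\mathbb E[\psi_\rho(w)e^{\mathrm iw\cdot y}]=\prod_{i\notin I}\operatorname{sinc}(\rho y_i)\prod_{i\in I}\frac{-3\operatorname{sinc}'(\rho y_i)}{\rho}.$$
The right-hand side is entire in $(\rho,y)$ and equals $p(y)$ at $\rho=0$. It is bounded by $C^q$ for complex $|\rho|\le2^{16}+1$ and $|y_i|\le2$.

We extrapolate to $\rho=0$ from the nodes $\rho_k=(j+k)/(2j)$, $1\le k\le j$, where $j=\lceil\frac14\log_2W\rceil$. The Lagrange weights $l_k$ at $0$ satisfy
$$\sum_k|l_k|\le\sum_k\frac{(2j)^{j-1}}{(k-1)!\,(j-k)!}=\frac{(4j)^{j-1}}{(j-1)!}\le(4e)^j\le16W.$$
The residue theorem gives
$$Q(0,y)-\sum_kl_kQ(\rho_k,y)=\frac1{2\pi\mathrm i}\oint_{|\rho|=2^{16}+1}\frac{Q(\rho,y)}\rho\prod_k\frac{-\rho_k}{\rho-\rho_k}\,d\rho.$$
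This is bounded by $C^q2^{-16j}\le C^qW^{-4}$ for complex $|y_i|\le2$. Take $\psi=\sum_kl_k\psi_{\rho_k}$ and apply Cauchy's estimates in $y$. ∎

**Lemma B.2.** Let $W\ge2$ and let $b$ be uniform in $[-W,W]$. There is a complex function $\Lambda$ with $|\Lambda|\le CW$ such that $\mathbb E[\Lambda(b)\tanh(b+\tau)]-e^{\mathrm i\tau}$ and its first two derivatives are bounded by $Ce^{-W}$ for $|\tau|\le W/2$.

*Proof.* Let $\chi(b)=\min\{1,(W-|b|)_+\}$ and $c_1=\int e^{-\mathrm ib}\operatorname{sech}^2b\,db=\pi/\sinh(\pi/2)$. Set $\Lambda=-2Wc_1^{-1}(\chi e^{-\mathrm ib})'$. Integration by parts shows that the difference in question equals
$$c_1^{-1}\int_{\mathbb R}(\chi(b)-1)\,e^{-\mathrm ib}\operatorname{sech}^2(b+\tau)\,db.$$
The integrand vanishes unless $|b+\tau|\ge W/2-1$. Moreover, $\operatorname{sech}^2$ and its first two derivatives are bounded by $Ce^{-2|\cdot|}$. ∎

### B.2 Proof of Theorem 3.1

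In this proof $F$ denotes the holomorphic extension from $[-1,1]$. Choose $\rho>0$ such that all $F_l$ are holomorphic near the convex set $O=\{u\in\mathbb C:\operatorname{dist}(u,[-1,1])\le2\rho\}$. Let $C_F$ bound $|F|$ and $|\partial_uF|$ on $[-1,1]^{m+1}\times O$.

**Step 1: a holomorphic family of problems.** For $\sigma\in\mathbb C$ and $\vartheta\in L^\infty(0,T';\mathbb C)$ consider
$$f(t)=\sigma P_tv_0+\int_0^t\vartheta(t')\,P_{t-t'}F(v,f(t'))\,dt',\qquad0\le t\le T'.\tag{B.1}$$
Define a continuous curve in $\mathbb R\times L^1(0,T')$ by
$$\pi(\zeta)=\begin{cases}(2\zeta,\,0),&0\le\zeta\le1/2,\\ (1,\,\mathbf 1_{[0,(2\zeta-1)T]}),&1/2\le\zeta\le1.\end{cases}$$
On the first half of the curve, the solution of (B.1) is $2\zeta P_tv_0$. On the second half, it equals $u$ up to time $(2\zeta-1)T$ and then follows the linear flow. In both cases it takes values in $[-1,1]$.

Let $(\sigma,\vartheta)$ be within $\rho_1=\rho e^{-C_FT'}/(1+C_F)$, in $\mathbb C\times L^1$, of a point $(\sigma^0,\vartheta^0)$ of the curve with solution $f^0$. Write
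$$\vartheta F(v,f)-\vartheta^0F(v,f^0)=(\vartheta-\vartheta^0)F(v,f)+\vartheta^0\big(F(v,f)-F(v,f^0)\big).$$
As long as the local solution $f$ takes values in $O$, it follows that
$$\|f(t)-f^0(t)\|_\infty\le(1+C_F)\rho_1+C_F\int_0^t\|f-f^0\|_\infty\,dt'.$$
Gronwall's inequality gives $|f-f^0|\le\rho$, so $f$ exists on all of $[0,T']$. As an element of $C([0,T']\times\mathbb T^d;\mathbb C)$, it depends holomorphically on $(\sigma,\vartheta)$. This follows from uniqueness and the implicit function theorem, because the linearization of (B.1) is the identity minus a Volterra operator.

Let $\zeta\mapsto(\sigma_\zeta,\vartheta_\zeta)$ be a Bernstein polynomial of $\pi$ that is within $\rho_1/2$ of $\pi$ on $[0,1]$. Its coefficients are real and lie in $\mathbb R\times L^\infty$. It agrees with $\pi$ at the endpoints:
$$(\sigma_0,\vartheta_0)=(0,0),\qquad(\sigma_1,\vartheta_1)=(1,\mathbf 1_{[0,T]}).$$
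Choose a thin open rectangle $\Omega\subset\mathbb C$ that contains $[0,1]$ and is symmetric about the real axis, on which this polynomial stays within $\rho_1$ of the curve. Then
$$|\sigma_\zeta|+\|\vartheta_\zeta\|_\infty\le C|\zeta|\qquad(\zeta\in\Omega).\tag{B.2}$$
The corresponding solution $f_\zeta$ is holomorphic on $\Omega$ and bounded by $1+\rho$, and $f_1=u$ on $[0,T]$. The polynomial and $\Omega$ depend only on $T$ and $F$.

**Step 2: truncation.** Let $\varphi$ be the Riemann map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it has real Taylor coefficients, and $r:=\varphi^{-1}(1)\in(0,1)$.

For a bounded holomorphic function $g$ on $\Omega$ with values in a Banach space, let $\Sigma_ng$ be the Taylor polynomial of $g\circ\varphi$ of degree $n$ at $0$, evaluated at $r$. Cauchy's estimates give
$$\|\Sigma_ng\|\le\frac{\sup_\Omega\|g\|}{1-r},\qquad\|\Sigma_ng-g(1)\|\le\frac{r^{n+1}\sup_\Omega\|g\|}{1-r}.\tag{B.3}$$
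Moreover, $\Sigma_ng$ is a fixed real linear combination of $g(0),\dots,g^{(n)}(0)$.

Set $U=\Sigma_nf_\zeta$. Applying $\Sigma_n$ to (B.1) shows that
$$U(0)=(\Sigma_n\sigma_\zeta)\,v_0,\qquad\mathcal DU=\Sigma_n\big[\vartheta_\zeta F(v,f_\zeta)\big].$$
Thus $U\in\mathcal H_{T'}$, and (3.1) follows from (B.3).

**Step 3: representation by stencils.** Near $u=0$ write $F(y,u)=\sum_kF^{[k]}(y)u^k$. Each $F^{[k]}$ is affine in $y$, with $\|F^{[k]}\|_1\le C^{k+1}$. Consider a stencil with $s\le\nu T'$, let $k_i$ be the number of children of $i$, and let $y_i=(y_{i,l})_l$ be the variables at $i$. Define
$$Q_S(y)=\prod_{i\text{ terminal}}2y_{i,0}\prod_{i\text{ internal}}2^{k_i+2}\,\frac{h_{i^-}}\nu\,F^{[k_i]}(y_i),$$
$$\Theta_S(\zeta)=\prod_{i\text{ terminal}}\sigma_\zeta\prod_{i\text{ internal}}\vartheta_\zeta(h_i/\nu),$$
$$\mathcal E_S=\prod_{i\in S}\exp\Big(-\frac{\mathbf c\cdot(\xi_i-\xi_{i^-})}{2\nu}-\frac{|\mathbf c|^2(h_{i^-}-h_i)}{4\nu^2}\Big).$$
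The polynomial $Q_S$ is multi-affine. Since $\sum_ik_i=|S|-1$, it satisfies $\|Q_S\|_1\le C^{|S|}$. By (B.2), $|\Theta_S(\zeta)|\le(C|\zeta|)^{|S|}$ on $\Omega$. Given the tree and the heights, $\mathcal E_S$ has mean $1$ and second moment at most $C^{|S|}$.

We claim that for $|\zeta|\le c$,
$$f_\zeta(t,x)=\mathbb E\big[\mathcal E_S\,\Theta_S(\zeta)\,Q_S(y_S(x))\,\big|\,s=\nu t\big].\tag{B.4}$$
For such $\zeta$ the expectation converges absolutely and uniformly. Call it $\tilde f$. It is bounded by $C|\zeta|\le\rho$, so the Taylor series of $F$ converges at its values.

Now condition on the root. By (A.1), a terminal root contributes $\sigma_\zeta P_tv_0$. An internal root with $k$ children has height $\nu t'$, with $t'$ uniform in $[0,t]$, and its subtrees are conditionally independent stencils of top height $\nu t'$. It contributes
$$\int_0^t\vartheta_\zeta(t')\,P_{t-t'}\big[F^{[k]}(v)\,\tilde f(t')^k\big]\,dt'.$$
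Summing over $k$ shows that $\tilde f$ solves (B.1). Uniqueness proves (B.4).

By Cauchy's formula on a small circle, $\Sigma_n$ commutes with the expectation in (B.4). Hence $U$ has the required form with
$$p_S=\mathcal E_S\,(\Sigma_n\Theta_S)\,Q_S,$$
where we put $p_S=0$ for $s>\nu T'$. Since $\Theta_S$ vanishes to order at least $|S|$ at $0$, we have $p_S=0$ for $|S|>n$. Finally, (B.3) gives $|\Sigma_n\Theta_S|\le C^{|S|}$, and therefore $\mathbb E[\|p_S\|_1^2\mid s]\le C^n$. ∎

### B.3 Proof of Theorem 3.2

Apply Theorem 3.1 with $n=\lfloor c_0\ln W\rfloor$. We choose $c_0\in(0,1]$ so small that each of the finitely many factors $C^n$ below is at most $W$. For large $W$ we have $n\ge1$, and $r^n\le CW^{-\alpha}$ with $\alpha=\min\{1/4,c_0\ln(1/r)\}$. All estimates below are uniform in $v\in\mathcal X_B$.

**Step 1: band-limiting in time.** Fix a smooth, real, even function $\hat\kappa$ supported in $[-1,1]$ with $\hat\kappa(0)=1/(2\pi)$. Let $M=W/(4T')$ and $t_0=M^{-1/2}$, so that $t_0\le1/2$ for large $W$. The kernel
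$$\kappa(t)=\int\hat\kappa(\omega/M)\,e^{\mathrm i\omega t}\,d\omega$$
has integral one and satisfies $|\kappa(t)|\le CM(1+M|t|)^{-3}$ and $|\kappa'|\le CM^2$. For $t\in[0,T]$ define
$$V(t,x)=\int_0^{T'}\kappa(t+t_0-t')\,U(t',x)\,dt'=\frac{T'}\nu\,\mathbb E\big[\kappa(t+t_0-s/\nu)\,p_S(y_S(x))\big].\tag{B.5}$$
Integration by parts gives
$$\mathcal DV(t)=\int_0^{T'}\kappa(t+t_0-t')\,\mathcal DU(t')\,dt'+\kappa(t+t_0)U(0)-\kappa(t+t_0-T')U(T').$$
In both boundary terms the argument of $\kappa$ has modulus at least $t_0$, so these terms are at most $CM^{-1/2}$.

Let $g=\mathbf 1_{[0,T]}F(v,u)$, so that $g=\mathcal Du$ on $[0,T]$. Replacing $\mathcal DU$ by $g$ in the integral costs at most $Cr^n$. By (A.2),
$$\|g(\cdot+\tau)-g\|_{L^2(\mathbb R\times\mathbb T^d)}\le C(B|\tau|+|\tau|^{1/2}).$$
Minkowski's inequality now yields
$$\|\mathcal DV-\mathcal Du\|_{L^2([0,T]\times\mathbb T^d)}\le C(r^n+Bt_0+t_0^{1/2}).$$

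For the initial value, (3.1) and (A.2) give $|U(t')-v_0|\le C(r^n+Bt')$. The integral of $|\kappa(t_0-\cdot)|$ outside $[0,T']$ is at most $C/M$. Hence $|V(0)-v_0|\le C(r^n+Bt_0)$. Since $B\le W^{1/4}$, we conclude that
$$\|V-\mathcal G\|_*\le CW^{-\alpha}.$$

**Step 2: from polynomials to plane waves.** Apply Lemma B.1 to each nonzero $p_S$, which has $q\le(m+1)n$ variables, to obtain $\psi_S$ and $\tilde p_S$. Set both to zero when $p_S=0$. Let $\tilde V$ be the last expression in (B.5) with $\tilde p_S$ in place of $p_S$. The chain rule gives
$$\|\tilde V-V\|_*\le C\,(M^2+Mn^2B)\,C^nW^{-4}\,\mathbb E\|p_S\|_1\le C^nW^{-2}\le W^{-1}.$$
Since $\omega$ is uniform in $[-W,W]$ and $M\le W$, we can write
$$\tilde V(t,x)=\mathbb E\big[A\,e^{\mathrm i(\omega t+w\cdot y_S(x))}\big],\qquad A=\frac{2WT'}\nu\,\hat\kappa(\omega/M)\,e^{\mathrm i\omega(t_0-s/\nu)}\,\psi_S(w).$$
Here $\mathbb E|A|^2\le C^nW^4$.

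**Step 3: from plane waves to neurons.** Where $A\ne0$, we have $|\omega t+w\cdot y_S(x)|\le MT+(m+1)n\le W/2$ for large $W$. Lemma B.2 and the chain rule therefore give
$$\big\|\mathbb E[A\Lambda(b)\phi]-\tilde V\big\|_*\le CW^5e^{-W}.$$
Set $a^*=\operatorname{Re}(A\Lambda(b))$. It vanishes for $|S|>n$, and $\mathbb E|a^*|^2\le C^nW^6\le W^7$. Since $\phi$ and $\mathcal G$ are real, the three error bounds prove the theorem. ∎

## C Additional material for Section 4

### C.1 Proof of Theorem 4.1

**Step 1: bounds for one neuron.** Suppose that $|S|\le W^{1/4}$. Write $X=(1,t,y_S(x))$ and $\mathbf w=(b,\omega,w)$, so that $\phi=\tanh(\mathbf w\cdot X)$. Since $B\le W^{1/4}$, the quantities $|X|$, $|\mathcal DX|$ and $\sum_i|\nabla X_i|^2$ are all at most $CW^{1/2}$. We have
$$\mathcal D\phi=\tanh'(\mathbf w\cdot X)\,\mathbf w\cdot\mathcal DX-\nu\tanh''(\mathbf w\cdot X)\Big|\sum_i\mathbf w_i\nabla X_i\Big|^2.$$
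It follows that
$$|\nabla^k_{\mathbf w}\phi|+|\nabla^k_{\mathbf w}\mathcal D\phi|\le CW^{(k+1)/2}(1+|\mathbf w|)^2,\qquad k=0,1,2.\tag{C.1}$$
At initialization $|\mathbf w|\le CW$, so $|\phi|+|\mathcal D\phi|\le CW^{5/2}$.

**Step 2: the comparison network.** Let $\phi_j$ be the $j$-th initial neuron and $a_j^*$ its coefficient from Theorem 3.2. Define $\bar\theta$ by keeping the initial hidden weights and setting $\bar a_j=a_j^*/\sqrt N$. Then $\mathcal G_{\bar\theta}=N^{-1}\sum_ja_j^*\phi_j$ is a mean of independent, identically distributed terms in a Hilbert space.

For large $W$ we have $\ln W\le W^{1/4}$, so Step 1 applies whenever $a_j^*\ne0$. Therefore
$$\mathbb E|\bar\theta-\theta_0|^2\le W^7,\qquad\mathbb E\|\mathcal G_{\bar\theta}-\mathcal G\|_*^2\le CW^{-2\alpha}+CW^{12}/N\le CW^{-2\alpha}.\tag{C.2}$$

Let $R=W^4$, so that $\eta K=R^2$. Let $\mathcal Z$ be the event that $|\bar\theta-\theta_0|\le R$ and that all stencils have at most $W^{1/4}$ vertices. By (A.3) and (C.2), $\mathbb P(\mathcal Z^c)\le C/W$.

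**Step 3: training.** Assume that $\mathcal Z$ holds and that $|\theta-\bar\theta|\le R$. Then $|\theta-\theta_0|\le2R$, so $|a_j|+|\mathbf w_j|\le CW^4$ for all $j$.

The Hessian of each component of $\mathsf A\mathcal G_\theta(z)$ and $\mathsf I\mathcal G_\theta(z)$ is block diagonal, with one block per neuron. By (C.1), both second derivatives are bounded by
$$\beta=CN^{-1/2}\,W^4\,W^{3/2}\,W^8=CW^{-17/2}.$$
In particular, $\beta R^2\le CW^{-1/2}$.

At $\theta_0$ only the derivatives with respect to the $a_j$ are nonzero, so the Jacobians there have norm at most $CW^{5/2}$. On the ball they change by at most $2R\beta$. We may thus take $\Gamma=CW^{5/2}$, and $\eta=W^{-6}\le1/(4\Gamma^2)$ for large $W$.

Apply Theorem 3.4 conditionally on the initialization, and then use (C.2). For every $\varepsilon_1\in(0,1]$,
$$\mathbb P\big(\mathcal J(\hat\theta)>\varepsilon_1^2\big)\le\frac CW+C\varepsilon_1^{-2}\big(W^{-1}+W^{-2\alpha}\big)\le C\varepsilon_1^{-2}W^{-2\alpha}.$$
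Take $\varepsilon_1^2=\varepsilon^2/(1+2e^{2\lambda T})$ and $\gamma=3/(2\alpha)$. For $W\ge C\varepsilon^{-\gamma}$ the right-hand side is at most $\varepsilon$, and (3.2) gives (4.1).

**Step 4: cost.** One step of SGD evaluates $(v,\nabla v,\Delta v)$ at $1+\sum_j|S_j|$ points. By the formula for $\mathcal D\phi$, the gradient then takes at most $Cd\sum_j|S_j|$ operations, and so does the initialization. Since $\mathbb E|S_j|=2$ and $NK=W^{58}$, the cost bounds follow. ∎

### C.2 Proof of Theorem 4.4

In this proof $P_t=e^{t\Delta}$.

**Step 1: the distribution.** Let $\mathcal K$ be the set of $k\in\{0,1\}^d$ with $k_1=0$ and $|k|^2=j$, and let $D=|\mathcal K|=\binom{d-1}j$. With independent uniform signs $\sigma_k$ and an amplitude $a\in(0,1]$, set
$$g=D^{-1/2}\sum_{k\in\mathcal K}\sigma_k\cos(k\cdot x),\qquad\chi=(\sin x_1)_+^3,\qquad v=\chi\,P_{1/j}\tanh(ag).$$
Let $\mu$ be the law of $v$.

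Differentiating the Gaussian kernel shows that $|\nabla P_\tau f|\le\tau^{-1/2}$ and $|\Delta P_\tau f|\le\sqrt d/\tau$ whenever $|f|\le1$. Together with the maximum principle, this gives $v\in\mathcal X_B$ for $B=Cj\sqrt d$. We also have $\|g\|_{L^2}^2=1/2$ and $P_\tau g=e^{-j\tau}g$. Khintchine's inequality gives $\mathbb E\,g(x)^6\le15$.

**Step 2: the solution carries the signs to where $v$ vanishes.** In this step, $L^2$ and $L^6$ norms are taken over both $x$ and the signs. Comparison gives $|u(t')|\le e^{t'}P_{t'}|v|$, so $\|u(t')\|_{L^6}\le Ca$ for $t'\le T$. Duhamel's formula then gives $\|u(t)-e^tP_tv\|_{L^2}\le Ca^3$.

We have $|\tanh y-y|\le|y|^3/3$, and $\chi$ and $g$ depend on disjoint sets of variables. It follows that
$$\big\|u(t)-a\,e^{t-1-jt}(P_t\chi)\,g\big\|_{L^2}\le Ca^3.$$

Let $\psi$ be the indicator of the open set $\{\sin x_1<0\}$, on which $v=0$. For $t\le1/4$ and $-\sqrt t<x_1<0$, the Gaussian increment lies in $(2\sqrt t,3\sqrt t)$ with a fixed positive probability, so $P_t\chi\ge ct^{3/2}$. By positivity and continuity for the remaining times, $\langle P_t\chi,\psi\rangle\ge ct^2$ for all $t\in(0,T]$. Hence
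$$\mathbb E\langle u(t),\psi g\rangle\ge c\,a\,t^2e^{-jt}-Ca^3.$$
Choose $a$ to be a sufficiently small multiple of $te^{-jt/2}$. If the constant in the definition of $\varepsilon$ is small enough, then $\varepsilon\le1$ and $\mathbb E\langle u(t),\psi g\rangle\ge3\varepsilon$. Any $\Phi$ with error at most $\varepsilon$ therefore satisfies
$$\mathbb E\langle\Phi(v),\psi g\rangle\ge2\varepsilon.\tag{C.3}$$

**Step 3: the bottleneck.** Let $f\in L^2(\mathbb T^d)$ be deterministic with $\|f\|_{L^2}\le1$. Then $\langle f,\psi g\rangle$ is a linear combination of the signs $\sigma_k$. By Bessel's inequality, its squared coefficients sum to at most $1/(2D)$.

In the first case of Definition 4.3, let $\Pi$ be the orthogonal projection onto the $p$-dimensional space. Summing over an orthonormal basis gives $\mathbb E\|\Pi(\psi g)\|_{L^2}^2\le p/(2D)$. Since $\mathbb E\|\Phi(v)\|_{L^2}^2\le4$, the Cauchy-Schwarz inequality and (C.3) give $2\varepsilon\le2\sqrt{p/(2D)}$.

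In the second case, clip the output of $\Phi$ to $[-1,1]$, which does not increase its error. The germ of $v$ is zero wherever $\psi=1$. Thus $\psi\Phi(v)$ is one of at most $2^p$ deterministic functions $f_i$ with $\|f_i\|_{L^2}\le1$. The maximal inequality for sub-Gaussian variables and (C.3) give
$$2\varepsilon\le\mathbb E\max_i\langle f_i,\psi g\rangle\le\sqrt{p\ln2/D}.$$

In both cases $p\ge\varepsilon^2D$. ∎
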